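\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}

\title{An elementary solution for weight-balanced partitioning problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We give a short, self-contained proof of a theorem of Borgwardt and Onn on constrained clustering. The task is to split $n$ items into $p$ clusters, subject to bounds on several total weights of each cluster, so that a convex function of the clusters' $d$-dimensional utilities is maximal. The theorem says that this can be done in polynomial time if $d$ and $p$ are fixed and the weights come from a fixed finite set.

The original proof rests on Graver bases of $n$-fold matrices and on zonotopes. Ours swaps two items of equal weight and then takes a basic solution of a system of linear inequalities. The resulting algorithm is strongly polynomial, and its only subroutine is Gaussian elimination in fixed dimension. It also solves exactly a model for land consolidation for which Borgwardt and Onn gave an approximation.
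\end{abstract}

\begin{keyword}
constrained clustering \sep convex maximization \sep basic solutions \sep land consolidation

\MSC[2020] 90C27 \sep 90C26 \sep 90C90 \sep 91C20
\end{keyword}

\end{frontmatter}

\section{Introduction}

In many clustering tasks a partition is useful only if each cluster receives about the right amount of several resources. Borgwardt and Onn \cite{bo-16} proposed a general model for such tasks, in which both the weights and the utilities of an item may depend on the cluster that receives it. They proved that the model is solvable in polynomial time when the number of clusters, the dimension of the utilities and the set of possible weights are fixed. This paper gives an elementary proof of their theorem.

\subsection{Land consolidation}

The model comes from the redistribution of scattered lots among the farmers of a region \cite{bbg-11, bbg-14}. Farmers want their land close to their farmsteads, but each of them must keep roughly the same total area, soil quality and subsidies. For arbitrary weights, even deciding whether such bounds can be met is NP-hard, and the earlier methods therefore round a linear relaxation. It was observed in \cite{bo-16} that the features of a lot are recorded on coarse scales, so that there are only boundedly many \emph{types} of lots. Our proof uses this assumption directly: two farmers can trade lots of the same type without changing any of their totals.

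\subsection{Our contributions}

The proof in \cite{bo-16} encodes the problem as a convex $n$-fold integer program and invokes the algorithm of \cite{dhorw-09}. That algorithm depends on the polynomial size and computability of the Graver bases of $n$-fold matrices, on linear $n$-fold integer programming \cite{dhow-08}, and on a reduction of convex to linear maximization through edge-directions and the vertices of a zonotope \cite{or-04}. One could avoid Graver bases by first guessing how many items of each type go to each cluster and then applying \cite{or-04}. This still requires the edge-directions of transportation polytopes, vertex enumeration for zonotopes, and an algorithm for the transportation problem.

We use none of these tools. Our proof has two steps. A swap shows that some optimal partition can be read off from any solution of a certain system of linear inequalities in a fixed number of unknowns. A solution is then determined by a fixed number of these inequalities, which we can guess.

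The closest earlier work is that of Hwang, Onn and Rothblum \cite{hor-99} on shaped partitioning, where only the cardinalities of the clusters are constrained. We take three ideas from it: the swap argument, which extends a result of Barnes, Hoffman and Rothblum \cite{bhr-92}; the use of an item's index as an extra coordinate; and the assembly of a partition from comparisons between pairs of clusters. We observe that swaps within a type are enough to handle all weight constraints, and we remove the longest part of their argument. That part lists separating hyperplanes for points in general position, and treats other inputs by a symbolic perturbation along the moment curve and sign computations for determinant polynomials.

In its place we apply a classical fact on minimal faces of polyhedra \cite[Chapter 8]{s-86}, once, to all types and all pairs of clusters together. It needs no general position, and we include its short proof. The principle that a linear classifier is determined by a few of its constraints is known in learning theory as sample compression; see \cite{ds-14} for the case of several classes.

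Section \ref{sec:model} states the model and the results, and Section \ref{sec:proofs} contains the complete proofs. Section \ref{sec:land} returns to land consolidation.

\section{Model and results}\label{sec:model}

Let $\Pi$ be the set of ordered partitions $\pi=(\pi_1,\dots,\pi_p)$ of $[n]=\{1,\dots,n\}$ into $p$ possibly empty clusters. Item $j$ comes with a utility matrix $C^j\in\mathbb{R}^{d\times p}$ and a weight matrix $W^j\in\mathbb{Z}^{s\times p}$. We call $W^j$ the \emph{type} of $j$. The columns $C^j_i$ and $W^j_i$ are what the item contributes if it is placed in $\pi_i$, so the total utilities and weights of a partition are
\[
C(\pi)=\Bigl(\sum_{j\in\pi_1}C_1^j,\dots,\sum_{j\in\pi_p}C_p^j\Bigr),\qquad
W(\pi)=\Bigl(\sum_{j\in\pi_1}W_1^j,\dots,\sum_{j\in\pi_p}W_p^j\Bigr).
\]
We are also given bounds $B^-,B^+\in\mathbb{Z}^{s\times p}$ and a convex function $f:\mathbb{R}^{d\times p}\to\mathbb{R}$. The function is accessed through a comparison oracle, which decides for given $Y,Y'$ whether $f(Y)\le f(Y')$. With inequalities read entrywise, the problem is
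\[
\max\{f(C(\pi)) : \pi\in\Pi,\ B^-\le W(\pi)\le B^+\}. \tag*{$(P)$}
\]
To solve it means to return an optimal partition or to report that none is feasible. Our counts of arithmetic operations include comparisons and are valid for real utilities. Statements on polynomial time refer to rational input in binary encoding.

\begin{theorem}\label{thm:main}
Fix $d$, $p$ and a set $\Omega\subset\mathbb{Z}^{s\times p}$ of finite size $m$, and put
\[
r=(d+1)p+m\binom{p}{2}.
\]
If all $W^j$ lie in $\Omega$, then for every convex $f$, problem $(P)$ can be solved with $O(n^{r+1})$ arithmetic operations and $O(n^r)$ oracle calls, in strongly polynomial time.
\end{theorem}

Problem $(P)$ is problem $(P_3)$ of \cite{bo-16}, written without slack variables. Hence Theorem \ref{thm:main} contains Theorem 3 of that paper. It also contains Theorem 2 there, the case $s=1$, and Theorem 1 there, the case $s=1$ and $B^-=B^+$.

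The same algorithm allows the constraints and the objective to depend on the total weights in an arbitrary way.

\begin{theorem}\label{thm:general}
Fix $d$, $p$ and $\Omega$ as above, and let all $W^j$ lie in $\Omega$. Let $\mathcal{B}\subseteq\mathbb{Z}^{s\times p}$ be given by a membership oracle and $F:\mathbb{R}^{d\times p}\times\mathcal{B}\to\mathbb{R}$ by a comparison oracle. If $F(\,\cdot\,,B)$ is convex for each $B\in\mathcal{B}$, then
\[
\max\{F(C(\pi),W(\pi)) : \pi\in\Pi,\ W(\pi)\in\mathcal{B}\}
\]
can be solved within the bounds of Theorem \ref{thm:main}.
\end{theorem}

\section{Proofs}\label{sec:proofs}

Beyond linear algebra, we use only two textbook facts about the convex hull $Q$ of a nonempty finite set. A convex function attains its maximum over $Q$ at a vertex, which is a point of the set. Every vertex is the unique maximizer over $Q$ of some linear function.

We begin with the classical fact on basic solutions announced above.

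\begin{proposition}\label{prop:basic}
Let $G$ be a finite set of linear forms on $\mathbb{R}^r$ that are all positive at a common point. Then $G$ has a linearly independent, possibly empty subset $H$ such that every solution $z$ of the equations $h(z)=1$ $(h\in H)$ satisfies $g(z)\ge1$ for all $g\in G$.
\end{proposition}

\begin{proof}
By scaling, $Z=\{z: g(z)\ge 1 \text{ for all } g\in G\}$ is nonempty. Choose $z_0\in Z$ for which $T=\{g\in G: g(z_0)=1\}$ is as large as possible, and let $H\subseteq T$ be a basis of the span of $T$. Let $z$ solve the equations. The forms in $H$, and so all forms in $T$, vanish at $z-z_0$. Thus they equal $1$ on the whole segment from $z_0$ to $z$. If $z\notin Z$, some form outside $T$ drops to $1$ along this segment. The first point where this happens lies in $Z$ and contradicts the choice of $z_0$.
\end{proof}

Next we describe how a point $z\in\mathbb{R}^r$ assigns items to clusters. Let $c_i^j\in\mathbb{R}^{d+1}$ be the vector $C_i^j$ with the index $j$ appended as a last entry. Read the $r$ coordinates of $z$ as vectors $a_1,\dots,a_p\in\mathbb{R}^{d+1}$ and thresholds $t_{ik}(\tau)\in\mathbb{R}$, one for each type $\tau\in\Omega$ and each pair $i<k$ in $[p]$. Put $t_{ki}(\tau)=-t_{ik}(\tau)$. For $j\in[n]$ and $i\ne k$, define the linear form
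\[
g_{ik}^j(z)=a_i^Tc_i^j-a_k^Tc_k^j-t_{ik}(W^j).
\]
Think of $g_{ik}^j(z)>0$ as saying that item $j$ prefers cluster $i$ to cluster $k$. Let $\sigma(z)=(\sigma_1(z),\dots,\sigma_p(z))$, where
\[
\sigma_i(z)=\{j\in[n] : g_{ik}^j(z)>0 \text{ for all } k\ne i\}.
\]
These sets are pairwise disjoint, because $g_{ki}^j=-g_{ik}^j$. For a partition $\pi$, let
\[
G_\pi=\{g_{ik}^j : i\in[p],\ j\in\pi_i,\ k\ne i\}.
\]
If these forms are all positive at $z$, then $\pi_i\subseteq\sigma_i(z)$ for every $i$. Since the $\pi_i$ cover $[n]$, we obtain
\begin{equation}\label{eq:decode}
g(z)>0 \text{ for all } g\in G_\pi \quad\Longrightarrow\quad \sigma(z)=\pi .
\end{equation}

\begin{lemma}\label{lem:swap}
If $(P)$ is feasible, then there are an optimal partition $\pi$ and a point $z\in\mathbb{R}^r$ such that $g(z)>0$ for all $g\in G_\pi$.
\end{lemma}

\begin{proof}
Let $c(\pi)$ be the matrix with columns $\sum_{j\in\pi_i}c_i^j$, and let $Q$ be the convex hull of the $c(\pi)$ over all feasible $\pi$. Regard $f$ as a convex function on $Q$ that ignores the last row. It is maximal at a vertex $c(\pi)$ with $\pi$ feasible, and this $\pi$ is optimal for $(P)$. Choose $a_1,\dots,a_p$ so that $c(\pi)$ is the unique maximizer of $Y\mapsto\sum_i a_i^TY_i$ over $Q$.

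Let $i<k$, and let $j\in\pi_i$ and $l\in\pi_k$ have the same type $\tau$. Swapping $j$ and $l$ preserves $W(\pi)$, and hence feasibility. It changes $c(\pi)$, since the last entry of column $i$ changes by $l-j\ne0$. So the swap strictly decreases the linear function, that is,
\[
a_i^Tc_i^j-a_k^Tc_k^j \;>\; a_i^Tc_i^l-a_k^Tc_k^l .
\]
We can therefore choose $t_{ik}(\tau)$ strictly below the left-hand side for all $j\in\pi_i$ of type $\tau$, and strictly above the right-hand side for all $l\in\pi_k$ of type $\tau$. This is also possible when one or both clusters have no item of this type. Do so for all $i<k$ and all $\tau$. The resulting $z$ satisfies $g_{ik}^j(z)>0$ for all $j\in\pi_i$ and $g_{ki}^l(z)=-g_{ik}^l(z)>0$ for all $l\in\pi_k$.
\end{proof}

\begin{proof}[{\bf\em Proof of Theorem \ref{thm:main}}]
For every linearly independent set $H$ of the forms $g_{ik}^j$, including the empty set, compute one solution $z$ of $h(z)=1$ $(h\in H)$ and call $\sigma(z)$ a \emph{candidate}. Among the candidates that are feasible partitions, return one with the largest value of $f$. If there is none, report infeasibility.

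Suppose $(P)$ is feasible, and take the optimal $\pi$ of Lemma \ref{lem:swap}. By Proposition \ref{prop:basic} applied to $G_\pi$, one of the sets $H$ yields a point $z$ at which all forms in $G_\pi$ are positive. By \eqref{eq:decode}, $\pi$ is a candidate. So the algorithm is correct.

There are at most $np(p-1)$ forms and $|H|\le r$, so there are $O(n^r)$ sets to try. For each, Gaussian elimination tests independence and finds $z$ in $O(1)$ operations. Computing $\sigma(z)$, checking that it is a feasible partition and summing its utilities take $O(n)$ operations. One oracle call compares it with the best partition so far. Finally, each $z$ and each value $g_{ik}^j(z)$ arises from input numbers and indices by $O(1)$ operations, and the totals are sums of at most $n$ input numbers. Hence, for rational input, all numbers have polynomial encoding length.
\end{proof}

The second theorem follows because the list of candidates depends neither on $f$ nor on $B^{\pm}$.

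\begin{proof}[{\bf\em Proof of Theorem \ref{thm:general}}]
Suppose the problem is feasible. Let $\pi^*$ be optimal and put $B=W(\pi^*)$. Apply the preceding proof with $f=F(\,\cdot\,,B)$ and $B^-=B^+=B$. It shows that some candidate is a partition $\pi$ with $W(\pi)=B$ and $F(C(\pi),B)\ge F(C(\pi^*),B)$. So it suffices to scan the same candidates, with at most one call to each oracle per candidate.
\end{proof}

\section{Polynomial-time land consolidation}\label{sec:land}

We apply Theorem \ref{thm:general} to the model of \cite[Section 4]{bo-16}, in which $n$ lots are distributed among $p$ farmers.

\subsection{Weight-balancing constraints}

The column $W_i^j$ lists the $s$ features of lot $j$ when farmer $i$ cultivates it, and the $i$-th columns of $B^{\pm}$ bound the totals that this farmer accepts. Let the first feature be the area $\omega_j$ of the lot. We assume that each farmer's original area $\kappa_i$ and lower bound on the area are positive.

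\subsection{Objective function}

Let $x_j\in\mathbb{Q}^2$ be the midpoint of lot $j$ and $v_i\in\mathbb{Q}^2$ the farmstead of farmer $i$. Put $D_i(\pi)=\sum_{j\in\pi_i}\omega_j\|v_i-x_j\|^2$. The three costs to be minimized in \cite{bo-16} are
\[
f_1(\pi)=\sum_{i=1}^p D_i(\pi),\qquad
f_2(\pi)=\sum_{i=1}^p \frac{D_i(\pi)}{\sum_{j\in\pi_i}\omega_j},\qquad
f_3(\pi)=\sum_{i=1}^p \frac{D_i(\pi)}{\kappa_i}.
\]
There, $f_1$ and $f_3$ are minimized exactly, while $f_2$ is approximated by $f_3$ because the quotients are not convex.

Take $d=1$, $C_i^j=-\omega_j\|v_i-x_j\|^2$ and $\mathcal{B}=\{B\in\mathbb{Z}^{s\times p} : B^-\le B\le B^+\}$. Then $-f_1$, $-f_2$ and $-f_3$ equal $F(C(\pi),W(\pi))$, where $F(Y,B)$ is, respectively,
\[
\sum_{i=1}^p Y_i,\qquad \sum_{i=1}^p \frac{Y_i}{B_{1i}},\qquad \sum_{i=1}^p\frac{Y_i}{\kappa_i}.
\]
Each of these is linear in $Y$ for fixed $B\in\mathcal{B}$.

\subsection{Algorithm and efficiency}

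Theorem \ref{thm:general} now gives the following form of \cite[Theorem 4]{bo-16}, with no approximation factor.

\begin{theorem}\label{thm:land}
For a fixed number $p$ of farmers and a fixed set of $m$ types of lots, each of $f_1$, $f_2$ and $f_3$ can be minimized exactly under the weight-balancing constraints in strongly polynomial time. The number of arithmetic operations is $O(n^{r+1})$, where $r=2p+m\binom p2$.
\end{theorem}

Algorithm \ref{algo:land} summarizes the method. We do not propose it for large instances. For the linear objectives $f_1$ and $f_3$, the method of \cite{bo-16}, which uses \cite{hor-13}, takes time $O(n^3L)$ on an input of length $L$. One could also minimize $f_2$ exactly by running that method once for each possible vector of total areas.

\begin{algorithm}[H]
\noindent{\bf Input:} the data $W^j,x_j$ of the lots, the data $v_i,\kappa_i$ of the farmers, the bounds $B^\pm$, and one of the costs $f_1,f_2,f_3$.

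\smallskip
\noindent{\bf Output:} a feasible partition of least cost, if one exists.

\begin{enumerate}
\item Set up the forms $g_{ik}^j$ from the vectors $c_i^j=(-\omega_j\|v_i-x_j\|^2,\ j)^T$.
\item For each linearly independent set $H$ of these forms, find one solution $z$ of $h(z)=1$ $(h\in H)$ and compute $\sigma(z)$.
\item Among the $\sigma(z)$ that are partitions with $B^-\le W(\sigma(z))\le B^+$, return one of least cost.
\end{enumerate}
\caption{Land consolidation by basic solutions}
\label{algo:land}
\end{algorithm}

\end{document}
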